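# A Parameterized 2.49-Approximation for Doubly Constrained Fair Clustering with Any Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly constrained fair clustering imposes two demographic requirements at once. Group fairness bounds the share of each client color in every cluster, and data summarization fairness prescribes how many facilities of each color are opened. We study this model under the $k$-median objective (DF-$k$-MED), with the number $k$ of opened facilities as the only parameter. Wu, Feng, Huang and Wang gave a randomized Fixed-Parameter Tractable (FPT) $(4+\epsilon)$-approximation with fairness violation one. Even for group fairness alone, the best published FPT ratio in general metrics is $3+\epsilon$. We give a deterministic 2.49-approximation for DF-$k$-MED with violation one in FPT$(k)$-time. The running time is polynomial in the number of client colors, which may be as large as the number of clients. The algorithm combines a regularity lemma for sets of facilities, a fractional solution of small variance, and an exchange procedure that keeps all colors fair simultaneously.

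## 1 Introduction

In the metric $k$-median problem, we open $k$ facilities so as to minimize the total distance from the clients to the facilities serving them. An algorithm runs in FPT$(k)$-time if it takes $g(k)n^{O(1)}$ steps for some function $g$. [Cohen-Addad *et al.*, 2019] obtained the ratio $1+2/e+\epsilon$ in this time and proved it optimal under Gap-ETH.

Fair clustering adds demographic constraints to this objective. Group fairness, which originates in [Chierichetti *et al.*, 2017], restricts the composition of the clusters. Data summarization fairness [Kleindessner *et al.*, 2019] restricts the composition of the opened set. [Dickerson *et al.*, 2023] combined the two for $k$-center. We consider the same combination for $k$-median, denoted DF-$k$-MED.

For group fairness, [Bercea *et al.*, 2019] and [Bera *et al.*, 2019] gave constant-factor approximations with small additive violation. The latter turns a $\rho$-approximate set of facilities into a fair $(\rho+2)$-approximation. The ratio $3+\epsilon$ is achievable without violation in FPT$(k,m)$-time, where $m$ is the number of client colors [Bandyapadhyay *et al.*, 2024; Goyal *et al.*, 2020]. The same ratio was obtained for capacitated $k$-median by [Cohen-Addad and Li, 2019].

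For data summarization fairness, [Thejaswi *et al.*, 2022] achieved $1+2/e+\epsilon$ in FPT time. Recently, [Inamdar, 2026] obtained this ratio for arbitrary matroid constraints.

For DF-$k$-MED, [Wu *et al.*, 2025] gave a randomized $(4+\epsilon)$-approximation with violation one in FPT$(k)$-time. [Funk *et al.*, 2026] gave a polynomial-time 10.081-approximation with additive violation. Inserting the results for data summarization into the $(\rho+2)$-reduction lowers the FPT ratio to $3+2/e+\epsilon$. That reduction cannot guarantee less than 3, even with $\rho=1$. This raises the question of whether a ratio below 3 is possible when the number of colors is unrestricted.

### 1.1 Our Contributions

We answer this question affirmatively, using two ingredients.

- We compute a fractional solution in which the candidates for each optimal facility are almost interchangeable, and in which linear statistics of the clusters have small variance. The number of guesses does not depend on $m$.
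- We round this solution by exchanging clients between pairs of clusters. The exchanges keep the fractional assignment exactly fair, and they need no concentration within any single color.

Table 1 compares the results. Let
$$\mu=\max_{0\le p\le1}\big((1-p)e^{p-1}+p/e\big)=0.4894\ldots$$
The function is concave, and its maximum is attained where $pe^p=1$, that is, at $p=0.5671\ldots$

**Theorem 1.** *For every $\epsilon\in(0,1)$, DF-$k$-MED has a deterministic $(2+\mu+\epsilon)$-approximation algorithm with fairness violation one and running time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$, for any numbers of client and facility colors. In particular, the ratio $2.49$ is achievable in FPT$(k)$-time. If the color proportions are prescribed exactly, the ratio is $2+1/e+\epsilon$.*

| Fairness constraints | Approximation | Time | Reference |
|---|---|---|---|
| Group | $3+\epsilon$ | FPT$(k,m)$ | [Bandyapadhyay *et al.*, 2024] |
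| Both | $10.081$ | polynomial | [Funk *et al.*, 2026] |
| Both | $4+\epsilon$ | FPT$(k)$ | [Wu *et al.*, 2025] |
| Both | $3+2/e+\epsilon$ | FPT$(k)$ | combination described above |
| Both | $\mathbf{2.49}$ | FPT$(k)$ | Theorem 1 |

Table 1: Results in general metrics. All results for both constraints allow an additive violation.

Our dependence on $k$ is larger than the $(k/\epsilon)^{O(k)}$ of [Wu *et al.*, 2025], and we have not optimized it.

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$ and $u^+=\max(u,0)$. Facilities $\mathcal F$ and clients $\mathcal C\neq\emptyset$ lie in a metric space with distance $d$, and $n=|\mathcal F\cup\mathcal C|$. All input numbers are rational, and $n^{O(1)}$ includes a polynomial in their encoding length. The facilities are partitioned into colors $\mathcal F_1,\dots,\mathcal F_t$, and the clients into nonempty colors $\mathcal C_1,\dots,\mathcal C_m$.

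For $z\in\mathbb R_{\ge0}^{\mathcal C}$, write $|z|=\sum_jz_j$ and $z(h)=\sum_{j\in\mathcal C_h}z_j$. Given bounds $0\le\beta_h\le\alpha_h\le1$, call $z$ *fair* if
$$\beta_h|z|\le z(h)\le\alpha_h|z|\qquad\text{for all }h\in[m].$$
The proportions are *prescribed exactly* if $\alpha_h=\beta_h$ for all $h$. An integral or fractional assignment is fair if the vector assigned to each facility is fair.

**Definition 2** (the DF-$k$-MED problem). *Given quotas $k_1,\dots,k_t$ with sum $k$, find a set $\mathcal H\subseteq\mathcal F$ with $|\mathcal H\cap\mathcal F_h|=k_h$ for all $h\in[t]$ and a fair assignment $\phi:\mathcal C\to\mathcal H$ minimizing $\sum_jd(j,\phi(j))$.*

We assume that the instance is feasible and denote its optimal cost by $opt$. Facility colors with zero quota can be deleted, so $t\le k$. As in the linear program of [Wu *et al.*, 2025], an empty cluster is fair. Section 4.5 also treats the variant that forbids empty clusters. Like [Wu *et al.*, 2025], we measure violation as in [Bercea *et al.*, 2019].

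**Definition 3** (violation one). *An integral assignment has violation one if there is a fair fractional assignment to the same facilities such that, at each facility, the total number of clients and the number of clients of each color equal the corresponding fractional amounts rounded up or down.*

We use two known results.

**Theorem 4** ([Arya *et al.*, 2004]). *Metric $k$-median has a deterministic polynomial-time 4-approximation.*

**Theorem 5** ([Bercea *et al.*, 2019]). *A fair fractional assignment can be rounded in deterministic polynomial time to an integral assignment to the same facilities, with violation one and no greater cost.*

Theorem 5 follows from the integrality of minimum-cost flow in the network with layers client, (facility, color), facility.

## 3 An Overview of Our Algorithm

Following [Cohen-Addad *et al.*, 2019], we create one *slot* for each optimal cluster and guess a set of candidate facilities for it. A linear program gives each slot a distribution over *stars*. A star is a candidate together with a fair fractional cluster. The mean clusters form a fair assignment $x$.

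We then draw one star per slot. The drawn facility serves its own star cheaply, but it may serve its mean cluster at three times the fractional cost. On the other hand, the drawn stars overlap and miss some clients. Since there may be many colors, we can neither guess how each color is distributed nor expect these errors to cancel within a color.

We therefore start from $x$ and let the slots trade. Each slot exposes half of its mean cluster and reserves the other half. A slot takes exposed clients that belong to its star, and pays their owners with clients from its reserve. In expectation, all trades and reserves together add at most $opt$ to the fractional cost. Exposed clients that nobody claims add at most $\mu\cdot opt$.

Two preparations make this work. First, the candidate sets must be *regular*, so that a payment is close to the facility receiving it. Second, some trades pay in a different color, and these must balance in total. For this we need distributions of small variance, which we call *flat*.

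Several tools are borrowed. An unconstrained solution serves as a reference, as in [Adamczyk *et al.*, 2019]. Paying for a three-edge path when random rounding misses a client comes from facility location [Chudak and Shmoys, 2003]. Both preparations use potential arguments modeled on weak regularity and boosting [Frieze and Kannan, 1999; Trevisan *et al.*, 2009]. The second also uses Maurey's sampling argument [Pisier, 1981].

## 4 Parameterized Algorithm for DF-$k$-MED

Fix $\eta\le1/4$ with $1/\eta$ an integer. Section 4.5 sets $\eta=\Theta(\epsilon/k^2)$. All constants hidden in $O(\cdot)$ are absolute.

Fix an optimal solution with nonempty clusters $\mathcal O_i^*$ and facilities $f_i^*$. We guess the number of these clusters, which is at most $k$, and index the slots by $i$ and $q$. We also guess:

- the color of each $f_i^*$, respecting the quotas;
- a positive number $\Gamma\ge opt$;
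- positive integers $\sigma_i$ with $\sigma_i\le|\mathcal O_i^*|\le(1+\eta)\sigma_i$.

Put $\lambda_i=5\Gamma/\sigma_i$. Sections 4.1–4.4 assume that the guesses are correct.

**Algorithm 1:** An algorithm for the DF-$k$-MED problem

1. Compute an unconstrained solution $\mathcal A$ by Theorem 4.
2. For each guess above, each tuple of candidate sets from Lemma 7, and each star system from Lemma 9:
   - (a) choose one star per slot by Lemma 12;
   - (b) let $\mathcal H$ consist of their facilities, padded arbitrarily to meet the quotas;
   - (c) compute a minimum-cost fair fractional assignment to $\mathcal H$ by linear programming, and round it by Theorem 5.
3. Return the cheapest solution found.

### 4.1 Finding Regular Candidate Sets

A single facility $f$ satisfies $|d(j,g)-d(f,g)|\le d(j,f)$ for all $j$ and $g$. We partition a set of facilities into parts that almost satisfy this inequality as if each were a single point. For $\theta\ge0$ and nonempty $\mathcal N\subseteq\mathcal F$, let
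$$\Psi(\mathcal N)=\sum_{j\in\mathcal C}\Big(\max_{f\in\mathcal N}d(j,f)-d(j,\mathcal N)-\theta\Big)^+.$$

**Lemma 6.** *Given $\gamma>0$, we can partition $\mathcal N$ in polynomial time into at most $2^{\Psi(\mathcal N)/\gamma}$ parts. Each part $\mathcal N'$ comes with a 1-Lipschitz function $\tau:\mathcal F\to\mathbb R$ such that*
$$\sum_j\big(|d(j,g)-\tau(g)|-d(j,\mathcal N')-\theta\big)^+\le2\gamma\qquad\text{for all }g\in\mathcal F.$$

*Proof.* Let $\tau(g)$ be the unique solution of the piecewise linear equation
$$\sum_j\big(d(j,g)-\tau(g)-d(j,\mathcal N)-\theta\big)^+=\gamma.$$
Replacing $g$ by $g'$ changes each $d(j,g)$ by at most $d(g,g')$, so $\tau$ is 1-Lipschitz. If every $g$ also satisfies
$$\sum_j\big(\tau(g)-d(j,g)-d(j,\mathcal N)-\theta\big)^+\le\gamma,$$
then adding the two sums shows that $\mathcal N$ itself is a valid part.

Otherwise, take a violating $g$ and split $\mathcal N$ into $\mathcal N^-=\{f\in\mathcal N:d(f,g)\le\tau(g)\}$ and $\mathcal N^+=\mathcal N\setminus\mathcal N^-$. By the triangle inequality,
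$$d(j,\mathcal N^-)\ge d(j,g)-\tau(g),\qquad d(j,\mathcal N^+)\ge\tau(g)-d(j,g).$$
Hence, for either nonempty side $\mathcal N'$, the numbers $\zeta_j=(d(j,\mathcal N')-d(j,\mathcal N)-\theta)^+$ sum to at least $\gamma$.

No term of $\Psi$ increases on passing to a subset. If $\zeta_j>0$, the $j$-th term of $\Psi(\mathcal N)$ is at least $\max_{f\in\mathcal N'}d(j,f)-d(j,\mathcal N')+\zeta_j$, so it decreases by at least $\zeta_j$. Thus $\Psi(\mathcal N')\le\Psi(\mathcal N)-\gamma$, and in particular $\mathcal N'\ne\mathcal N$. We recurse on both sides. The recursion has depth at most $\Psi(\mathcal N)/\gamma$ and at most $|\mathcal N|$ leaves. □

**Lemma 7.** *In time $2^{O(k^2/\eta)}n^{O(1)}$, we can list tuples of sets $\mathcal M_i\subseteq\mathcal F$ and numbers $D_{iq}$, where $\mathcal M_i$ has the color guessed for slot $i$ and diameter at most $2\lambda_i$. With $a_{ij}=d(j,\mathcal M_i)$, every tuple satisfies*
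$$\sum_j\big(|d(j,g)-D_{iq}|-a_{ij}-\eta(\lambda_i+\lambda_q)\big)^+\le2\eta\Gamma\tag{1}$$
*for all slots $i,q$, possibly equal, and all $g\in\mathcal M_q$. Some tuple has $f_i^*\in\mathcal M_i$ for all $i$.*

*Proof.* Since $\sum_jd(j,\mathcal A)\le4\Gamma$, we have
$$\sigma_i\,d(f_i^*,\mathcal A)\le\sum_{j\in\mathcal O_i^*}\big(d(j,f_i^*)+d(j,\mathcal A)\big)\le5\Gamma.$$
So $f_i^*$ is within distance $\lambda_i$ of a point of $\mathcal A$. Guess this point, and keep the facilities of the guessed color within distance $\lambda_i$ of it. Group them by the vector $(\lfloor d(f,a)/(\eta\lambda_i)\rfloor)_{a\in\mathcal A}$, and guess the group of $f_i^*$.

Any $f,f'$ in this group satisfy $|d(j,f)-d(j,f')|\le2d(j,\mathcal A)+\eta\lambda_i$. The group therefore has $\Psi\le8\Gamma$ for $\theta=\eta\lambda_i$. Apply Lemma 6 with $\gamma=\eta\Gamma$, and guess the part $\mathcal N_i$ containing $f_i^*$. Let $\tau_i$ be its function.

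Once all $\mathcal N_i$ are chosen, group each $\mathcal N_q$ by the vector $(\lfloor\tau_i(g)/(\eta\lambda_q)\rfloor)_i$, and guess the group $\mathcal M_q$ containing $f_q^*$. Set $D_{iq}=\tau_i(g_q)$ for an arbitrary $g_q\in\mathcal M_q$. Then $|\tau_i(g)-D_{iq}|\le\eta\lambda_q$ on $\mathcal M_q$, and $a_{ij}\ge d(j,\mathcal N_i)$. Hence Lemma 6 gives (1).

Each grouping uses at most $k$ functions, all 1-Lipschitz, on a set of diameter at most twice the slot's value of $\lambda$. So there are at most $k(2/\eta+2)^{2k}2^{8/\eta}$ choices per slot. □

From now on, fix a tuple with $f_i^*\in\mathcal M_i$ for all $i$.

### 4.2 Finding a Flat Fractional Solution

**Definition 8** (stars). *A star of slot $i$ is a triple $(f,z,o)$ with $f\in\mathcal M_i$, $z,o\in[0,1]^{\mathcal C}$, $o\le z$, and*
$$\sigma_i\le|z|\le(1+\eta)\sigma_i,\qquad z(h)-o(h)=\beta_h|z|,\qquad o(h)\le(\alpha_h-\beta_h)|z|\quad(h\in[m]).$$
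*Its cost is $\sum_jz_jd(j,f)$. A star system consists of one finitely supported random star $(f_i,z_i,o_i)$ per slot, such that $\sum_i\mathbb E z_{ij}=1$ for every client $j$. Its cost is the expected total cost of these stars.*

The vector $o$ marks the part of the cluster that exceeds the lower bounds. The optimal solution gives a deterministic star system of cost $opt$. For this, let $z_i$ be the indicator of $\mathcal O_i^*$, and obtain $o_i$ by scaling $z_i$ within each color.

Let $b_{ih}=(\alpha_h-\beta_h)\sigma_i$. A star system is *flat* if, for all slots $i$, all $v\in\mathbb R^{\mathcal C}$ and all $v'\in\mathbb R^m$,
$$\operatorname{Var}\Big[\sum_jv_jo_{ij}+\sum_hv'_ho_i(h)\Big]\le\eta^2\sigma_i\Big(\sum_jv_j^2+\sum_hb_{ih}(v'_h)^2\Big).\tag{2}$$

**Lemma 9.** *In time $2^{\mathrm{poly}(k/\eta)}n^{O(1)}$, we can list flat star systems, one of which costs at most $opt$.*

*Proof.* Associate with a star of slot $i$ the vector $\xi$ with coordinates $\xi_j=o_j$ for $j\in\mathcal C$, and $\xi_h=o(h)/b_{ih}$ for colors with $b_{ih}>0$. The other colors have $o(h)=0$. For this slot, use the inner product
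$$\langle\xi,\xi'\rangle=\frac1{27\sigma_i}\Big(\sum_j\xi_j\xi'_j+\sum_hb_{ih}\xi_h\xi'_h\Big),$$
and the induced inner product on tensors. Since $\xi_j\le1$ and $\xi_h\le1+\eta$, every star has $\|\xi\|^2\le(2+\eta)|o|/(27\sigma_i)\le1/9$. Put $T=(54/\eta^2)^2$.

*One trial.* A trial receives one vector $c_i$ per slot. It starts with empty test sets $Y_i$ and runs rounds $\nu=1,\dots,T$. In each round, it computes a minimum-cost star system whose stars pass all current tests:
$$|\langle\xi-c_i,y\rangle|\le1/T\qquad\text{for all }y\in Y_i.\tag{3}$$
This is a linear program. Indeed, the admissible pairs $(z,o)$ of a slot form a polytope, so one star per facility suffices. The variables are its probability $\omega_{if}$ and the vectors $\omega_{if}z$ and $\omega_{if}o$, and the star's constraints are multiplied by $\omega_{if}$.

The trial stops if the program is infeasible, or if a star in the support has $\|\xi-c_i\|>1$. Otherwise, let
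$$Q_{i\nu}=\mathbb E[(\xi-c_i)\otimes(\xi-c_i)],\qquad\text{so that }\|Q_{i\nu}\|\le1.$$
The average of $T^2$ independent samples of this tensor has expected squared distance at most $1/T^2$ from $Q_{i\nu}$. By conditional expectations, we find $T^2$ vectors $\xi-c_i$ whose tensor squares have average within $1/T$ of $Q_{i\nu}$.

Round their coordinates toward zero to multiples of $1/(2Tn)$, and add the rounded vectors to $Y_i$. Rounding moves each vector by at most $1/(2T)$ and does not increase its norm. So the new tests $y$ have norm at most 1, and the average of $y\otimes y$ is within $2/T$ of $Q_{i\nu}$.

*A completed trial gives a flat system.* Output the uniform mixture of the $T$ systems, which is again a star system. For $\nu<\nu'$, the stars of round $\nu'$ pass the tests of round $\nu$. Therefore
$$\langle Q_{i\nu},Q_{i\nu'}\rangle\le1/T^2+2/T\le3/T.$$
The average $Q_i$ of the $Q_{i\nu}$ thus has $\|Q_i\|^2\le4/T$. For every vector $y$, the mixture satisfies
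$$\operatorname{Var}\langle\xi,y\rangle\le\langle Q_i,y\otimes y\rangle\le2\|y\|^2/\sqrt T.$$
The linear form in (2) equals $27\sigma_i\langle\xi,(v,v')\rangle$, and $54/\sqrt T=\eta^2$. This proves (2).

*Searching over trials.* Start with $c_i=0$ for all $i$. When a trial completes or stops, create a child trial for each slot $i$, each $y\in Y_i$ and each sign, by replacing $c_i$ with $c_i\pm y/T$. Explore this tree to depth $kT^2$. Each node has at most $2kT^3$ children. The rounding of the tests keeps all encoding lengths polynomial in $k$, $T$ and the input length.

Let $\xi_i^*$ be the vector of the optimal star. We follow a path on which $\|\xi_i^*-c_i\|\le1/3$ for all $i$, as holds at the root. On this path, every star has $\|\xi-c_i\|\le\|\xi\|+\|\xi_i^*\|+\|\xi_i^*-c_i\|\le1$.

If the optimal stars pass all tests generated by the current trial, then every round is feasible with cost at most $opt$, and we are done. Otherwise, $|\langle\xi_i^*-c_i,y\rangle|>1/T$ for some $i$ and $y\in Y_i$. The child with the matching sign decreases $\|\xi_i^*-c_i\|^2$ by more than $2/T^2-1/T^2=1/T^2$. The sum of these squared distances starts at no more than $k/9$, so this happens fewer than $kT^2$ times. □

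### 4.3 Solving the Assignment Problem

Fix a flat star system of cost at most $opt$. We construct a fair fractional assignment for every choice of stars from its support. In a formula involving a client $j$, the index $h$ denotes the color of $j$.

**Quantities determined by the system.** Let
$$x_i=\mathbb Ez_i,\qquad w_i=\mathbb Eo_i,\qquad s_i=|x_i|,\qquad u_{ih}=(\alpha_h-\beta_h)s_i.$$
Then $\sigma_i\le s_i\le(1+\eta)\sigma_i$, $x_i(h)=\beta_hs_i+w_i(h)$, and $w_i(h)\le u_{ih}$. Quotients with denominator $u_{ih}=0$ are defined to be zero. Put
$$\rho_{ih}=w_i(h)/u_{ih},\qquad p_{ij}=(1-\rho_{ih})w_{ij},\qquad\bar p_j=\sum_ip_{ij}\le1.$$
The amount $p_{ij}\le x_{ij}$ is the part of $j$ that slot $i$ offers in trades across colors. For $x_{ij}>0$, define the *base price*
$$r_{ij}=\mathbb E[z_{ij}d(j,f_i)]/x_{ij},$$
and let $\bar r_j=\sum_ix_{ij}r_{ij}$. The cost of the system is $\sum_j\bar r_j$.

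**Quantities determined by the chosen stars.** Fix one star $(f_i,z_i,o_i)$ per slot, and let $\kappa=1/(1+\eta)$, so that $\kappa|z_i|\le s_i$. Define
$$\pi_{ih}=\kappa\,o_i(h)/u_{ih}\in[0,1],\qquad P_{ij}=\kappa(1-\rho_{ih})o_{ij},\qquad L_{ij}=\kappa z_{ij}-P_{ij}\ge0.$$
We call $L_{ij}$ the *locked request* and $P_{ij}$ the *free request* of slot $i$ for $j$. Finally, let
$$\Delta_{iq}=\frac12\Big(\sum_jp_{qj}\big(P_{ij}-(1-\pi_{ih})w_{ij}\big)\Big)^+,$$
$$G_j=(1-\bar p_j)\prod_i(1-L_{ij})+\bar p_j\prod_i(1-\kappa z_{ij}).$$

**The exchange procedure.** Initially, slot $i$ holds mass $x_{ij}$ of client $j$. Half of this is *exposed*, and half is its *reserve*. Within the reserve, mass $(1-\pi_{ih})w_{ij}/2$ is *free* and the rest is *locked*.

1. For each $j$, choose $0\le L'_{ij}\le L_{ij}$ and then $0\le P'_{ij}\le P_{ij}$ such that
$$\sum_iL'_{ij}=\min\Big(1,\sum_iL_{ij}\Big),\qquad\sum_i(L'_{ij}+P'_{ij})=\min\Big(1,\sum_i\kappa z_{ij}\Big).$$
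2. For all $i,q,j$, including $i=q$, slot $i$ places a locked claim of mass $L'_{ij}x_{qj}/2$ and a free claim of mass $P'_{ij}p_{qj}/2$ on the exposed mass of $j$ held by $q$.
3. For each locked claim, $i$ takes the claimed mass. It pays $q$ an equal mass of the same color from its locked reserve.
4. Slot $i$ sets aside for $q$ the mass $(1-\pi_{ih})w_{ij}p_{qj}/2$ of each client $j$ from its free reserve. If its free claims on $q$ exceed the total set aside, the excess claims are *cancelled*. Slot $i$ takes the mass of the remaining free claims, and pays $q$ an equal total mass, of any colors, from what it set aside.

In the end, $f_i$ serves all mass held by slot $i$.

**Lemma 10.** *The procedure is well defined and produces a fair fractional assignment. The cancelled claims of $i$ on $q$ have mass at most $\Delta_{iq}$. The exposed mass of $j$ on which no claim is placed is at most $G_j/2$.*

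*Proof.* The claims on the mass of $j$ held by $q$ total at most $x_{qj}/2$, so they can be placed on disjoint portions of the exposed mass. The locked claims of $i$ in color $h$ total at most
$$\tfrac12L_i(h)=\tfrac12\big(\kappa\beta_h|z_i|+\kappa\rho_{ih}o_i(h)\big)\le\tfrac12\big(\beta_hs_i+\pi_{ih}w_i(h)\big).$$
The right side is exactly its locked reserve in that color. The amounts set aside in step 4 fit into the free reserve because $\bar p_j\le1$. The bound on cancelled claims follows from $P'_{ij}\le P_{ij}$.

The unclaimed exposed mass of $j$ is
$$\frac12\Big(1-\sum_iL'_{ij}-\bar p_j\sum_iP'_{ij}\Big)=\frac{1-\bar p_j}2\Big(1-\sum_iL_{ij}\Big)^++\frac{\bar p_j}2\Big(1-\sum_i\kappa z_{ij}\Big)^+\le\frac{G_j}2.$$

It remains to prove fairness. Every trade exchanges equal masses, so slot $i$ ends with total mass $s_i$. Locked trades preserve the mass of each color. In free trades, slot $i$ loses at most $p_i(h)/2$ of color $h$ to claims, and at most $w_i(h)/2$ in payments. Its final mass of color $h$ is therefore at least $x_i(h)-w_i(h)=\beta_hs_i$.

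In free trades, it gains at most $P_i(h)/2$ through its own claims. It receives at most $\sum_q\sum_{j\in\mathcal C_h}w_{qj}p_{ij}/2\le p_i(h)/2$ in payments. Both amounts are at most $(1-\rho_{ih})u_{ih}/2$. Its final mass of color $h$ is therefore at most
$$\beta_hs_i+\rho_{ih}u_{ih}+(1-\rho_{ih})u_{ih}=\alpha_hs_i.\qquad\square$$

**Lemma 11.** *The assignment costs at most $\Phi+O(k^2\eta\Gamma)$, where*
$$\Phi=\sum_j\bar r_j+\sum_{i,j}z_{ij}d(j,f_i)+\sum_j\bar r_jG_j+2\sum_{i,q}\min(\lambda_i,\lambda_q)\Delta_{iq}.$$

*Proof.* We first turn (1) into distance bounds. Define the errors
$$\delta_{iq}(j)=\big(|d(j,f_q)-D_{iq}|-a_{ij}\big)^+,\qquad\bar\delta_{iq}(j)=(D_{iq}-a_{ij}-r_{qj})^+,$$
the second only when $x_{qj}>0$. By (1), every $y\in[0,1]^{\mathcal C}$ satisfies
$$\sum_jy_j\delta_{iq}(j)\le2\eta\Gamma+\eta(\lambda_i+\lambda_q)|y|.\tag{4}$$

If $y\le x_q$, then (4) also holds for $\bar\delta_{iq}$. To see this, average over the random star of slot $q$, which gives $\bar\delta_{iq}(j)\le\mathbb E[z_{qj}\delta_{iq}(j)]/x_{qj}$. Then apply (4) to the random vector $(y_jz_{qj}/x_{qj})_j$ and take expectations. This vector lies in $[0,1]^{\mathcal C}$ and has expected total $|y|$.

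Call $y$ *light* for $(i,q)$ if $|y|\le2\min(\sigma_i,\sigma_q)$. For a light vector, the right side of (4) is at most $22\eta\Gamma$.

By the definitions, $a_{ij}\le d(j,f_i)$ and $a_{ij}\le r_{ij}$, and
$$d(j,f_q)\le a_{ij}+D_{iq}+\delta_{iq}(j),\qquad D_{iq}\le a_{ij}+r_{qj}+\bar\delta_{iq}(j),\qquad D_{ii}\le2d(j,f_i)+\delta_{ii}(j).$$
Combining these gives, whenever the base prices involved are defined,
$$d(j,f_i)+d(j',f_q)-r_{qj}-r_{ij'}\le2d(j,f_i)+\delta_{iq}(j')+\bar\delta_{iq}(j),\tag{5}$$
$$d(j,f_q)-r_{qj}\le2a_{ij}+\delta_{iq}(j)+\bar\delta_{iq}(j),\tag{6}$$
$$d(j',f_i)-r_{ij'}\le2d(j,f_i)+\delta_{ii}(j)+\delta_{ii}(j').\tag{7}$$
The diameter bound on $\mathcal M_i$ also gives
$$d(j,f_i)-r_{ij}\le2\lambda_i.\tag{8}$$

The *surcharge* of a unit of mass is its final service cost minus the base price at its initial slot. The base prices total $\sum_j\bar r_j$, so it suffices to bound the surcharges.

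The claims of slot $i$ at client $j$ total at most $\kappa z_{ij}/2$. Call the difference its *unused request* at $j$. Claims and unused requests of $i$ total $\kappa|z_i|/2$, and its reserve has mass $s_i/2$. Executed claims are already matched with their payments. We match the cancelled claims and the unused requests with disjoint unspent portions of the reserve, of equal mass. All client mass now falls into five cases.

1. *An executed claim of $i$ on $q$ at $j$, with payment $j'$.* By (5), the joint surcharge per unit is at most $2d(j,f_i)$ plus errors.
2. *A cancelled claim of $i$ on $q$ at $j$, with matched reserve $j'$.* Both masses stay in place. If $\lambda_i\le\lambda_q$, use (6) for $j$ and (8) for $j'$. Otherwise, use (8) for $j$ at slot $q$ and (7) for $j'$. The joint surcharge per unit is at most $2d(j,f_i)+2\min(\lambda_i,\lambda_q)$ plus errors.
3. *Reserve $j'$ matched with an unused request of $i$ at $j$.* By (7), the surcharge per unit is at most $2d(j,f_i)$ plus errors.
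4. *Unmatched reserve of $i$.* Its mass is $(s_i-\kappa|z_i|)/2\le\eta\sigma_i$. By (8), its total surcharge is at most $10\eta\Gamma$.
5. *Unclaimed exposed mass of $j$ at slot $q$.* Average (6) over $i$ with weights $x_{ij}$. The surcharge per unit is at most $2\bar r_j$ plus the averaged errors.

In cases 1–3, the terms $2d(j,f_i)$ sum to $\kappa\sum_{i,j}z_{ij}d(j,f_i)$. By Lemma 10, the additional terms in case 2 sum to at most $2\sum_{i,q}\min(\lambda_i,\lambda_q)\Delta_{iq}$, and the main terms in case 5 sum to at most $\sum_j\bar r_jG_j$.

It remains to sum the errors. Fix $(i,q)$. In cases 1 and 2, the vector of masses indexed by $j$ is bounded by both $x_q/2$ and $z_i/2$. The vector indexed by $j'$ is bounded by $x_i/2$ and has the same total. Both are light for $(i,q)$ and for $(i,i)$. In case 3, the two vectors are bounded by $z_i/2$ and $x_i/2$, so they are light for $(i,i)$. In case 5, the weight of the $(i,q)$-errors at $j$ is at most $x_{ij}x_{qj}/2$, which gives a light vector bounded by $x_q$. Thus $O(k^2)$ applications of (4) bound all errors by $O(k^2\eta\Gamma)$. □

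### 4.4 Choosing the Facilities

**Lemma 12.** *In time polynomial in the size of the star system and the input, we can choose one star per slot such that $\Phi\le(2+\mu)opt+O(k^2\eta\Gamma)$. If the proportions are prescribed exactly, $\mu$ can be replaced by $1/e$.*

*Proof.* Draw the stars independently. Each of the first two terms of $\Phi$ has expectation $\sum_j\bar r_j\le opt$.

For the third term, we have $\sum_i\mathbb EL_{ij}=\kappa(1-\bar p_j)$ and $\sum_i\mathbb E[\kappa z_{ij}]=\kappa$. By independence and $1-\kappa\le\eta$,
$$\mathbb EG_j\le(1-\bar p_j)e^{-\kappa(1-\bar p_j)}+\bar p_je^{-\kappa}\le e^\eta\mu.$$
With exact proportions, $\bar p_j=0$ and the bound becomes $e^\eta/e$.

For the fourth term, write $\Delta_{iq}=Z^+/2$, where $Z=\sum_jp_{qj}(P_{ij}-(1-\pi_{ih})w_{ij})$. Since $\mathbb EP_{ij}=\kappa(1-\rho_{ih})w_{ij}$ and $\mathbb E\pi_{ih}=\kappa\rho_{ih}$,
$$\mathbb EZ=(\kappa-1)\sum_jp_{qj}w_{ij}\le0.$$
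Up to an additive constant, $Z$ is the linear form in (2) with
$$v_j=\kappa(1-\rho_{ih})p_{qj},\qquad v'_h=\frac{\kappa}{u_{ih}}\sum_{j\in\mathcal C_h}p_{qj}w_{ij}.$$
We have $v_j^2\le p_{qj}$. Also $v'_h\le\rho_{ih}\le1$ and $b_{ih}\le u_{ih}$, so $b_{ih}(v'_h)^2\le u_{ih}v'_h\le p_q(h)$. Flatness gives
$$\operatorname{Var}Z\le2\eta^2\sigma_i|p_q|\le4\eta^2\sigma_i\sigma_q.$$
Hence $\mathbb E\Delta_{iq}\le\eta\sqrt{\sigma_i\sigma_q}$. Since $\min(\lambda_i,\lambda_q)\le5\Gamma/\sqrt{\sigma_i\sigma_q}$, the fourth term has expectation at most $10k^2\eta\Gamma$.

As $opt\le\Gamma$, the claimed bound holds for $\mathbb E\Phi$. Moreover, $\Phi$ is a sum of polynomially many terms, each a function of one star or a product of such functions over distinct slots. Its conditional expectations are therefore computable in polynomial time. We fix the stars one at a time without increasing the conditional expectation. □

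### 4.5 The Analysis of Running Time

*Proof of Theorem 1.* Every solution produced by Algorithm 1 meets the quotas and has violation one. For the correct guesses, Lemmas 10–12 give a fair fractional assignment of cost at most $(2+\mu)opt+O(k^2\eta\Gamma)$. It stays fair if several slots choose the same facility, because a sum of fair vectors is fair. Step 2(c) therefore returns a solution of at most this cost. Choose $\eta=\Theta(\epsilon/k^2)$ so that the additive term is at most $\epsilon\Gamma/2$.

If all client–facility distances are zero, the problem is trivial. Otherwise, let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive ones. We try $\Gamma=2^\ell d_{\min}$ for $0\le\ell\le\lceil\log_2(nd_{\max}/d_{\min})\rceil$. If $opt>0$, some choice satisfies $opt\le\Gamma\le2opt$, which gives the ratio $2+\mu+\epsilon$. If $opt=0$, the choice $\Gamma=d_{\min}$ gives an integral solution of cost below $d_{\min}$, hence of cost zero. For exact proportions, the same argument applies with $1/e$ in place of $\mu$.

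There are $k^{O(k)}$ choices for the number and colors of the slots. Each $\sigma_i$ can be taken of the form $\lceil(1+\eta)^\ell\rceil$, which gives $O(\eta^{-1}\log n)^k\le(k/\eta)^{O(k)}n$ choices. Lemmas 7 and 9 each contribute a factor $2^{\mathrm{poly}(k/\eta)}$, and each listed system has at most $nT$ stars per slot. The total time is $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$. □

**Remark.** Theorem 1 also holds if every opened facility must serve a client, as required in [Funk *et al.*, 2026]. There are then exactly $k$ slots. Use a family of $2^{O(k)}\log n$ maps $\mathcal F\to[k]$ such that every $k$-set is mapped injectively by some member [Naor *et al.*, 1995]. Guess a member that is injective on the optimal facilities, together with its values on them. Intersect each $\mathcal M_i$ with the class of $f_i^*$. This preserves (1) and makes the chosen facilities distinct. Then apply Theorem 5 directly to the assignment of Lemma 10, whose clusters have mass $s_i\ge1$.

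## 5 Conclusions

We gave a deterministic 2.49-approximation for DF-$k$-MED with violation one in FPT$(k)$-time, for any number of colors. This improves the ratio $4+\epsilon$, and it is below the ratio $3+\epsilon$ known for group fairness alone. We do not know whether it is tight. The lower bound $1+2/e$ under Gap-ETH carries over from $k$-median, and closing the gap when $m$ is unrestricted remains open. It is also open whether a ratio below 3 can be reached in time $k^{O(k)}n^{O(1)}$.
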